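# Digital Sensor Design and a Constant-Factor Zero-Delay Source Coding Theorem for Arbitrary Continuous-Time Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a random source with an arbitrary law, observed through a causal finite-valued sensor that may be nonlinear and may use feedback. We show that the sensor can be replaced by a causal encoder with shared randomness such that (i) the entropy of the messages is at most an absolute constant times the mutual information of the sensor, and (ii) the minimum mean-square error does not increase, for any function of the source at any time. The bound has no additive term, so it passes to continuous time. For every process with locally finite mean energy, the nonanticipative rate–distortion function therefore determines the entropy rate of zero-delay coding up to an absolute factor. For controllable vector Gauss–Markov processes, deterministic codes attain a factor below 2.1.

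## I. Introduction

The subject of this paper is a random process (the *source*) that must be estimated in real time from the output of a causal channel (the *sensor*). We compare two costs of meeting a mean-square error constraint: (i) the mutual information between the source and the sensor output, and (ii) the entropy of the messages when the sensor must be a digital encoder. The first is a lower bound on the second. We prove that the second is at most an absolute constant times the first, at the same distortion and with no added delay. The source need not be Gaussian, Markov or stationary, and the constant does not depend on its dimension.

The least mutual information is the nonanticipative rate–distortion function of Gorbunov and Pinsker [1]. For continuous-time Gauss–Markov sources, Tanaka, Skoglund and Ugrinovskii [2] used Duncan's formula [3] to minimize the information over linear sensors by semidefinite programming. They asked whether nonlinear sensors can do better, and whether zero-delay codes can approximately attain the resulting curve. Cuvelier et al. [4] derived a bitrate converse from the same program for stable sources with nondegenerate noise. Guo and Kostina [5] solved a scalar problem in which transmission times carry information free of charge. Here, timing information counts toward the entropy.

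The general achievability results known to us are additive. In discrete time, bounds for Gaussian sources appear in [6]–[8]. Atay et al. [9] treated arbitrary sources and controlled systems by applying the strong functional representation lemma of Li and El Gamal [10] at each step. An information of $I$ bits per sample then costs at most $I+\log_2(I+3.4)+1$ bits of entropy per sample. The resulting bound per unit time diverges as the sampling period shrinks, while slow sampling delays what the sensor reports. At low rates, Marco and Neuhoff [11] showed that scalar quantization attains the slope of the rate–distortion function of a memoryless Gaussian source. We know of no earlier multiplicative bound for general sources with memory.

Such a bound cannot come from exact simulation of the sensor (Section IV-B). Our code simulates the sensor exactly only at the ends of random blocks. Inside a block it sends rare messages, from which the decoder estimates the conditional mean of any statistic of the sensor without bias. The variance of this estimate is covered by the noise that the sensor itself would have had.

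Several ingredients have precedents. Cutting a tree into pieces of bounded information is used in interactive compression [12]. Describing a sample by a point of a shared Poisson process comes from [10], [13]. Comparing a weak channel with a rarely used strong one is familiar from the less-noisy order [14], [15].

Section II formulates the problem, and Section III proves the main result. Section IV applies it to zero-delay source coding, and Section V concludes. The appendices treat Gauss–Markov sources.

*Notation:* Logarithms are natural, $Y^k=(Y_1,\dots,Y_k)$, and $0/0=0$. Differential entropy is written $\mathsf h$. Put
$$d(z,z')=z\log(z/z')-z+z',\qquad \psi(z)=d(z,1).$$
For $z,z'\ge0$,
$$z\log(1+z)\le\psi(z)+z,\qquad (z-z')^2\le2\max(z,z')\,d(z,z').\tag{1}$$
The first inequality says $z\log(1+1/z)\le1$, and the second follows from Taylor's formula. We also use
$$\int_w^1\log(1/v)\,dv\le1-w,\qquad 0\le w\le1.\tag{2}$$

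## II. Problem Formulation

### A. Sensors and codes

Let $X$ be a random element of a standard Borel space, representing the entire source path. Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be sub-$\sigma$-algebras on that space, where $\mathcal A_k$ describes what can be observed by step $k$.

A *causal sensor* is a sequence of finite-valued random variables $Y_1,Y_2,\dots$ such that
$$p_x(a)=\mathbb P(Y^k=a\mid X=x)$$
is $\mathcal A_k$-measurable in $x$ for each word $a$ of length $|a|=k$. Dependence on earlier outputs is unrestricted.

A *causal code* consists of a seed $U$, independent of $X$ and known at both ends, and countably valued messages $m_1,m_2,\dots$. Each $m_k$ is a function of $(X,U)$ that is $\mathcal A_k$-measurable in its first argument. The cost of the code up to step $K$ is $H(m^K\mid U)$.

### B. Minimum mean-square error (MMSE) domination

A code *dominates* a sensor if, for each step $t$ and each real function $g$, there is a function $\hat g$ of $(m^t,U)$ such that
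$$\mathbb E(\hat g\mid X)=\mathbb E(g(Y^t)\mid X),\qquad \mathbb E\hat g^2\le\mathbb E g(Y^t)^2.\tag{3}$$
Expanding the square shows that
$$\mathbb E(f(X)-\hat g)^2\le\mathbb E(f(X)-g(Y^t))^2$$
for every square-integrable $f$. A dominating code thus has no larger MMSE than the sensor in filtering, prediction and smoothing simultaneously.

### C. Trade-offs in continuous time

A continuous-time source is a measurable $\mathbb R^n$-valued process with $\mathbb E\int_0^T\|X_t\|^2dt<\infty$ for all $T$. Its paths are regarded as elements of $L^2_{\rm loc}$, and $X_0^T$ denotes the restriction to $[0,T]$.

A *causal reproduction* is another such process $\hat X$ for which $\hat X_0^T$ is conditionally independent of $X$ given $X_0^T$, for every $T$. Set
$$\rho_T(\hat X)=\int_0^T\mathbb E\|X_t-\hat X_t\|^2dt.$$
The nonanticipative rate–distortion function is the following infimum over causal reproductions:
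$$R_{\rm na}(D)=\inf\Big\{\limsup_{T\to\infty}\tfrac1T I(X_0^T;\hat X_0^T):\ \limsup_{T\to\infty}\tfrac1T\rho_T(\hat X)\le D\Big\}.$$

A *zero-delay code* has deterministic instants $0<t_1<t_2<\cdots\to\infty$ and a causal code for $\mathcal A_k=\sigma(X_0^{t_k})$. Its output at time $t$ depends only on $U$ and the messages with $t_k\le t$. Let $R_{\rm op}(D)$ be the infimum of
$$\limsup_{T\to\infty}\tfrac1T H\big((m_k)_{t_k\le T}\mid U\big)$$
under the same distortion constraint. As in [2], rate is measured by entropy, and no separate prefix codeword is charged at each instant. On a finite horizon, the seed amounts to time sharing among deterministic codes.

## III. Main Result

Fix a source and a causal sensor. We first construct one block of the code and then iterate the construction. Throughout, $\kappa=3\times10^5$. No attempt is made to optimize this number.

### A. The end of a block

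Let $Q(a)=\mathbb E\,p_X(a)$, and discard words with $Q(a)=0$. The likelihood ratio $L(a)=p_X(a)/Q(a)$ is a function of $X$ with mean one. Write $a^-$ for $a$ with its last letter removed. Almost surely,
$$\sum_{a:\,a^-=a'}Q(a)\big(L(a)-L(a')\big)=0.\tag{4}$$

We define sets $\mathcal L_k$ of *live* words of length $k$ recursively, and write
$$s_k=\sum_{a\in\mathcal L_k}p_X(a).$$
The set $\mathcal L_0$ consists of the empty word, for which we put $\Psi=0$. Given $\mathcal L_{k-1}$, let $\mathcal C_k$ be the set of its one-letter extensions, and define
$$\Psi(a)=\mathbb E\big[s_{k-1}\psi(L(a))\big],\qquad a\in\mathcal C_k.$$
If the words of $\mathcal C_k$ with $\Psi(a)\le1/32$ have total $Q$-mass at least $3/4$, they form $\mathcal L_k$. Otherwise $\mathcal L_k$ is empty. Words in $\mathcal C_k\setminus\mathcal L_k$ are called *dead*. The sequence $s_k$ is nonincreasing, and $s_k$ is $\mathcal A_k$-measurable.

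Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Define
$$\tau=\inf\{k:\ Y^k\notin\mathcal L_k\ \text{ or }\ (Y')^k\notin\mathcal L_k\},\qquad Z=Y^\tau,$$
with a dummy value for $Z$ if $\tau=\infty$. Then $\mathbb P(\tau>k\mid X)=s_k^2$. The second copy supplies an extra factor $s_k$, which will pay for divisions by $s_k$ below. For $a\in\mathcal C_k$,
$$\mathbb P(Z=a\mid X)=\begin{cases}(s_{k-1}-s_k)\,p_X(a),&a\text{ live},\\ s_{k-1}\,p_X(a),&a\text{ dead}.\end{cases}\tag{5}$$
This probability is $\mathcal A_k$-measurable. Given $X$ and $Z=a$, the continuation of $Y$ has law $p_X(\cdot\mid a)$. Put
$$q(a)=\mathbb P(Z=a),\qquad r(a)=\mathbb P(Z=a\mid X)/q(a),$$
omitting terms involving $r(a)$ when $q(a)=0$.

The construction uses no horizon. For its analysis, fix $K$ and define
$$\theta=\mathbb P(\tau\le K),\qquad J=\mathbb E\log L(Y^{\tau\wedge K}).$$
Expanding the logarithm into increments and using (4) gives
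$$\begin{aligned}J&=\sum_{k\le K}\sum_{a\in\mathcal C_k}Q(a)\,\mathbb E\big[s_{k-1}\,d(L(a),L(a^-))\big]\\&=\sum_{k\le K}\sum_{a\in\mathcal C_k}Q(a)\,\mathbb E\big[s_{k-1}\{\psi(L(a))-\psi(L(a^-))\}\big].\end{aligned}\tag{6}$$

**Lemma 1.** With all sums restricted to $|a|\le K$, the following hold.

(i) $J+\sum_a q(a)\,I(X;Y^K\mid Z=a)\le I(X;Y^K)$.

(ii) $\sum_{a\text{ dead}}Q(a)\Psi(a)\le J$, and $\theta\le256J$.

(iii) $\sum_a q(a)\,\mathbb E[r(a)\log(1+r(a))]\le2J+\theta$.

(iv) $\sum_a q(a)\,\mathbb E[r(a)\log(1/s_{|a|-1}^2)]\le\theta$.

*Proof.* Recall that mutual information is at most the mean relative entropy of the channel output from any fixed reference law.

(i) Subtracting $J$ from $I(X;Y^K)=\mathbb E\log L(Y^K)$ leaves
$$\sum_a q(a)\,\mathbb E\big[D\big(p_X(\cdot\mid a)\,\|\,Q(\cdot\mid a)\big)\ \big|\ Z=a\big],$$
where the laws are those of the continuation up to step $K$. Each conditional expectation is at least $I(X;Y^K\mid Z=a)$.

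(ii) Since $s_k$ is nonincreasing, $\mathbb E[s_{k-1}\psi(L(a'))]\le\Psi(a')$ for $a'\in\mathcal L_{k-1}$. Hence (6) gives
$$J\ge\sum_{k\le K}\Big(\sum_{\mathcal C_k}Q\Psi-\sum_{\mathcal L_{k-1}}Q\Psi\Big)\ge\sum_{\text{dead}}Q\Psi.$$
If $\mathcal L_K$ is nonempty, every dead word of length at most $K$ has $\Psi>1/32$, so $1-Q(\mathcal L_K)\le32J$. If $\mathcal L_K$ is empty, the dead words with $\Psi>1/32$ have mass greater than $1/4$, so $1\le128J$. In both cases $\mathbb P(Y^K\notin\mathcal L_K)\le128J$. A union bound over the two copies gives $\theta\le256J$.

(iii) The time $\tau\wedge K$ is a stopping time of $(Y,Y')$. Take as reference the law of the stopped pair under $Q\otimes Q$. By symmetry, the mutual information between $X$ and the stopped pair is at most $2J$. Data processing gives $\sum_a q(a)\mathbb E\psi(r(a))\le2J$. Now apply (1).

(iv) The sum equals $\mathbb E\sum_{k\le K}(s_{k-1}^2-s_k^2)\log(1/s_{k-1}^2)$. This is at most $\mathbb E\int_{s_K^2}^1\log(1/v)\,dv$, which is at most $\theta$ by (2). ∎

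### B. The messages of a block

Every message names finitely many points of its own Poisson process. These processes are independent and form the seed.

**Lemma 2.** Let $\Pi$ be a unit-intensity Poisson process on $(0,\mu)\times(0,\infty)$, and let $S$ be any random finite subset of $\Pi$. Then
$$H(S\mid\Pi)\le\mu+2\,\mathbb E\sum_{(v,u)\in S}\log(1+u).$$
If a sign and an integer $j\ge1$ are appended whenever $S$ is nonempty, the bound increases by at most $2\,\mathbb E[j|S|]$.

*Proof.* Give each finite subset the weight $\prod(1+u)^{-2}$, the product running over its points. The total weight is at most $\exp\sum_\Pi(1+u)^{-2}$, and the exponent has mean $\mu$. Entropy is at most the cross entropy with the normalized weights, which proves the first claim. For the second, give each label the weight $2^{-j-1}$. These weights sum to one, and $(j+1)\log2\le2j$. ∎

**The closing message.** The encoder generates $Z$ as follows. List the words in order of length and assign them consecutive subintervals of $(0,1)$ of lengths $q(a)$. Let $r(v)=r(a)$ on the interval of $a$, with $r(v)=0$ elsewhere, and let $F(v)=1-\int_0^v r$. From a unit-intensity Poisson process on $(0,1)\times(0,\infty)$, select the leftmost point $(v,u)$ with $F(v)>0$ and
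$$u\le r(v)/F(v).$$

Given $X$, the probability that no point to the left of $v$ qualifies is $\exp(-\int_0^v r/F)=F(v)$. The selected abscissa therefore has density $r$, and its word has the law (5). At step $k$ the encoder can decide whether the selected point belongs to a word of length $k$. If it does, the encoder sends the point and the block ends. The pair $(X,Z)$ produced in this way has the same law as in Section III-A, so we keep the same notation.

Up to step $K$, only the strip $(0,\theta)\times(0,\infty)$ is used. The selected point satisfies $1+u\le(1+r)/F$. By (2),
$$\mathbb E\int_0^\theta r\log(1/F)\,dv\le\mathbb E[1-F(\theta)]=\theta.$$
Lemmas 1(iii) and 2 bound the entropy of the closing message by
$$\theta+2(2J+\theta)+2\theta=4J+5\theta.\tag{7}$$

**Probes.** The other messages estimate functions of $X$ without bias. The essential property is that the cost is quadratic in the function when the function is small.

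**Lemma 3.** Let $E$ be an event, let $w>0$, and let $\delta,\ell$ be functions of $X$ with $|\delta|\le\ell$ on $E$. Suppose that
$$b=\mathbb E[1_E\,\delta^2/\ell],\qquad c=\mathbb E\big[1_E\,\ell\{1+\log(1+\ell)\}\big]$$
are finite. There is a message, empty off $E$ and computed from $\delta$, $\ell$ and a Poisson process independent of $(X,1_E)$, with the following properties. Its entropy given the Poisson process is at most $7wb(1+c)$. From it the decoder obtains $\hat\delta$ with
$$\mathbb E(\hat\delta\mid X,E)=\delta,\qquad\mathbb E[1_E(\hat\delta-\delta)^2]\le1/w.$$

*Proof.* If $b=0$, send nothing and put $\hat\delta=0$. Otherwise let
$$\beta=\sqrt{b(1+c)},\qquad j=1+\lfloor\log(1+\ell)\rfloor.$$
By the Cauchy–Schwarz inequality, $\mathbb E[1_E|\delta|\sqrt j]\le\beta$.

Use a strip of width $\mu=w\beta^2$. On $E$, send the set $S$ of points with $u\le|\delta|/(\beta\sqrt j)$. If it is nonempty, append $j$ and the sign of $\delta$. Given $X$ and $E$, the count $|S|$ is Poisson with mean $w\beta|\delta|/\sqrt j$. Thus
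$$\hat\delta=\operatorname{sgn}(\delta)\,|S|\sqrt j/(w\beta)$$
has conditional mean $\delta$ and conditional variance $|\delta|\sqrt j/(w\beta)$. The error bound follows.

Every selected point satisfies $1+u\le(1+\ell)(1+|\delta|/(\ell\beta))$, so $\log(1+u)\le j+|\delta|/(\ell\beta)$. By Lemma 2, the entropy is at most
$$w\beta^2+4w\beta\,\mathbb E[1_E|\delta|\sqrt j]+2wb\le7w\beta^2.\qquad∎$$

At step $k$, with $E=\{\tau>k\}$, the encoder sends two families of probes.

- For each $a\in\mathcal C_k$, it uses
$$\delta_a=\frac{L(a)-L(a^-)}{s_{k-1}},\qquad\ell=\frac{L(a)+L(a^-)}{s_{k-1}},\qquad w=40\,Q(a).$$
- For each $a\in\mathcal L_k$ with $q(a)>0$, it uses
$$\delta'_a=\ell=\frac{r(a)}{s_{k-1}s_k},\qquad w=40\,q(a).$$

These functions are $\mathcal A_k$-measurable, and their denominators are positive on $E$. The first family follows the increments of the likelihood. The second corrects for conditioning on the block not having ended.

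**Lemma 4.** Given the seed, the messages of the block up to step $K$ have entropy at most $\kappa J$.

*Proof.* Consider a probe of the first family, with constants $b_a,c_a$. Abbreviate $s=s_{k-1}$, $L=L(a)$ and $L^-=L(a^-)$. Since $\mathbb P(E\mid X)=s_k^2\le s^2$,
$$b_a\le\mathbb E\Big[s\,\frac{(L-L^-)^2}{L+L^-}\Big].$$
Hence $b_a\le2$, and (1) and (6) give $\sum_aQ(a)b_a\le2J$.

Next, $s\{1+\log(1/s)\}\le1$ and $1+z/s\le(1+z)/s$, so
$$c_a\le2+\mathbb E\big[s(L+L^-)\log(1+L+L^-)\big].$$
By convexity of $z\log(1+z)$ and (1),
$$\begin{aligned}(z+z')\log(1+z+z')&\le z\log(1+2z)+z'\log(1+2z')\\&\le\psi(z)+\psi(z')+2(z+z').\end{aligned}$$
Therefore $c_a\le6+\Psi(a)+\Psi(a^-)$. Live words, which include $a^-$, have $\Psi\le1/32$. Lemma 1(ii) now gives
$$\sum_aQ(a)b_a(1+c_a)\le8\sum_aQ(a)b_a+2\sum_{\text{dead}}Q\Psi\le18J.\tag{8}$$

For a probe of the second family, with constants $b'_a,c'_a$, put $\gamma=s_k/s_{k-1}\le1$. Then $b'_a=\mathbb E[\gamma\,r(a)]\le1$, and
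$$\log(1+\ell)\le\log(1+r(a))+\log(1/\gamma)+\log(1/s_{k-1}^2).$$
Since $\gamma\{1+\log(1/\gamma)\}\le1$,
$$c'_a\le1+\mathbb E[r(a)\log(1+r(a))]+\mathbb E[r(a)\log(1/s_{k-1}^2)].$$
Parts (iii) and (iv) of Lemma 1 yield
$$\sum_aq(a)b'_a(1+c'_a)\le2J+4\theta.\tag{9}$$

By subadditivity, Lemma 3 and (7)–(9), the total entropy is at most
$$4J+5\theta+280(20J+4\theta)=5604J+1125\,\theta.$$
This is at most $\kappa J$ because $\theta\le256J$. ∎

### C. Estimation inside a block

**Lemma 5.** For each step $t$ and each $g=g(Y^t)$, the decoder can compute on $\{\tau>t\}$ a variable $\hat g$ such that
$$\mathbb E(\hat g\mid X,\tau>t)=\mathbb E(g\mid X,\tau>t),\qquad\mathbb E[1_{\tau>t}\,\hat g^2]\le\mathbb E[1_{\tau>t}\,g^2].$$

*Proof.* We may assume that $\mathcal L_t$ is nonempty. Let $\bar g$ be the $Q$-average of $g$ over $\mathcal L_t$, and put
$$V=\sum_{a\in\mathcal L_t}Q(a)(g(a)-\bar g)^2,\qquad\phi=\mathbb E(g\mid X,\tau>t).$$
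It suffices to construct $\hat g$ with conditional mean $\phi$ such that
$$\mathbb E[1_{\tau>t}(\hat g-\phi)^2]\ \le\ V/8\ \le\ \mathbb E[1_{\tau>t}(g-\phi)^2].\tag{10}$$

*The estimator.* For $|a|\le t$, define
$$G(a)=\mathbb E\big[(g-\bar g)1\{Y^t\in\mathcal L_t\}\ \big|\ Y^{|a|}=a\big],\qquad\Delta G(a)=G(a)-G(a^-).$$
The process $G(Y^k)$ is a martingale in the filtration of $Y$. It starts at zero and vanishes once $Y$ leaves the live words. Orthogonality of increments and Doob's inequality give
$$\sum_{k\le t}\sum_{a\in\mathcal C_k}Q(a)\Delta G(a)^2=V,\qquad\sum_{|a|\le t}q(a)G(a)^2\le\mathbb E\max_{k\le t}G(Y^k)^2\le4V.\tag{11}$$

Let $\Gamma_k=\sum_{a\in\mathcal L_k}p_X(a)G(a)$, so that $\Gamma_0=0$ and $\phi=\bar g+\Gamma_t/s_t$. Since $G$ vanishes on dead words,
$$\Gamma_k-\Gamma_{k-1}=\sum_{a\in\mathcal C_k}Q(a)L(a)\Delta G(a)=\sum_{a\in\mathcal C_k}Q(a)\big(L(a)-L(a^-)\big)\Delta G(a).$$
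The last equality is the martingale property of $G$. On $\{s_t>0\}$ we also have
$$\frac{\Gamma_k}{s_k}-\frac{\Gamma_{k-1}}{s_{k-1}}=\frac{\Gamma_k-\Gamma_{k-1}}{s_{k-1}}+\frac{(s_{k-1}-s_k)\Gamma_k}{s_{k-1}s_k}.$$
Summing over $k$ and using (5), we obtain
$$\phi=\bar g+\sum_{k=1}^t\Big(\sum_{a\in\mathcal C_k}Q(a)\Delta G(a)\,\delta_a+\sum_{a\in\mathcal L_k}q(a)G(a)\,\delta'_a\Big).\tag{12}$$

The coefficients in (12) are deterministic. Define $\hat g$ by replacing each $\delta_a$ and $\delta'_a$ with its probe estimate. Given $X$ and $\tau>t$, these estimates are independent and unbiased. Since $\{\tau>t\}\subset\{\tau>k\}$, Lemma 3 and (11) give
$$\mathbb E[1_{\tau>t}(\hat g-\phi)^2]\le(V+4V)/40=V/8.$$

*The noise of the sensor.* For $a\in\mathcal L_t$, the Cauchy–Schwarz inequality and (1) give
$$\mathbb E[s_t(1-L(a))_+]\le\sqrt{2\Psi(a)}\le1/4.$$
Also $\mathbb Es_t=Q(\mathcal L_t)\ge3/4$. Since $\min(z,z')\ge1-(1-z)_+-(1-z')_+$, any $a,a'\in\mathcal L_t$ satisfy
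$$\mathbb E[s_t\min(L(a),L(a'))]\ge1/4.$$
Put $\nu(a)=\mathbb E[s_tL(a)(g(a)-\phi)^2]$. Because
$$(g(a)-\phi)^2+(g(a')-\phi)^2\ge\tfrac12(g(a)-g(a'))^2,$$
we obtain $\nu(a)+\nu(a')\ge\frac18(g(a)-g(a'))^2$. Multiply by $Q(a)Q(a')$ and sum over $a,a'\in\mathcal L_t$. This gives $\sum_{\mathcal L_t}Q(a)\nu(a)\ge V/8$, which is the second inequality in (10). ∎

Iterating the block gives the main result.

**Theorem 1.** For every source and every causal sensor, there is a causal code that dominates the sensor and satisfies
$$H(m^K\mid U)\le\kappa\,I(X;Y^K)\qquad\text{for every }K.$$

*Proof.* Run the block constructed above. If it ends with $Z=a$, start the construction again at step $|a|+1$ with fresh seeds. The new source law is the law of $X$ given $Z=a$, and the new sensor is $p_x(\cdot\mid a)$. Earlier probes are ignored. The message $m_k$ lists everything sent at step $k$.

We prove both assertions by induction on the number of steps, simultaneously for all sources, filtrations and sensors. They are trivial for zero steps, and every block uses at least one step.

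Given $Z=a$, later messages depend only on $X$ and the fresh seeds. Lemma 4, the induction hypothesis and Lemma 1(i) give
$$H(m^K\mid U)\le\kappa J+\kappa\sum_{|a|\le K}q(a)\,I(X;Y^K\mid Z=a)\le\kappa\,I(X;Y^K).$$

To prove (3), use Lemma 5 on $\{\tau>t\}$. On each event $\{Z=a\}$ with $|a|\le t$, apply the induction hypothesis to $g(a,\cdot)$. On every event of this partition, the conditional means given $X$ agree and the second moment does not increase. Summing over the partition proves (3). ∎

## IV. Application

### A. Zero-delay coding of arbitrary sources

**Theorem 2.** For every continuous-time source in the sense of Section II-C and every $D\ge0$,
$$R_{\rm na}(D)\le R_{\rm op}(D)\le\kappa\,R_{\rm na}(D).$$

*Proof.* The output of a zero-delay code is a causal reproduction. If $m$ denotes its messages up to time $T$, then
$$I(X_0^T;\hat X_0^T)\le I(X;m,U)\le H(m\mid U).$$
This proves the first inequality.

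For the second, let $\hat X$ be any causal reproduction and let $\eta>0$. Divide each interval $[i,i+1)$ into equal cells. Replace $\hat X$ by zero on the first cell, and on every other cell by its average over the preceding cell. As the mesh tends to zero, this approximation converges in $L^2(dt\otimes d\mathbb P)$ on $[i,i+1)$.

Choose a fine enough mesh for each $i$, and round the averages to finite sets. We obtain instants $t_k\to\infty$ and finite-valued functions $Y_k$ of $\hat X_0^{t_k}$, with $t_0=0$ and $Y_0=0$, such that
$$\sum_{k\ge0}\int_{t_k}^{t_{k+1}}\mathbb E\|\hat X_t-Y_k\|^2dt\le\eta^2.$$
Causality of $\hat X$ makes $(Y_k)$ a causal sensor, and $I(X;Y^k)\le I(X_0^T;\hat X_0^T)$ whenever $t_k\le T$.

Take the code of Theorem 1. On $[t_k,t_{k+1})$, let its output $\tilde X$ be the vector of estimates (3) for the coordinates of $Y_k$. By (3) and the triangle inequality, for every $T$,
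$$H\big((m_k)_{t_k\le T}\mid U\big)\le\kappa\,I(X_0^T;\hat X_0^T),\qquad\sqrt{\rho_T(\tilde X)}\le\sqrt{\rho_T(\hat X)}+\eta.$$
Passing to time averages proves the claim. ∎

In discrete time, Theorem 1 can be used when the information $R$ per sample is at most one, and the entropy bound of [9] otherwise. The least entropy per sample under mean-square error then lies between $R$ and $R+C\log(1+R)$, for an absolute constant $C$. The additive constant of the earlier bounds is thereby removed.

### B. The role of the quadratic criterion

The following example uses a standard argument for causal codes (cf. [16]). Let $X_t=\xi_i$ on $(i,i+1]$, where the $\xi_i$ are independent uniform signs.

Given $U$ and the earlier signs, the messages sent during $(i,i+1]$ either determine $\xi_i$ or do not depend on it. In the first case their conditional entropy is $\log2$. In the second case the expected error throughout the interval is at least one, for both squared and absolute error. Under either criterion, distortion $D$ therefore requires rate at least $(1-D)\log2$.

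Now pass each sign through a binary symmetric channel with correlation $\epsilon$. The information rate is $\epsilon^2/2+O(\epsilon^4)$.

- Scaling the output by $\epsilon$ gives squared error $1-\epsilon^2$. Letting $\epsilon\to0$ shows that the constant in Theorem 2 cannot be less than $2\log2\approx1.386$.
- The unscaled output has absolute error $1-\epsilon$. A code with this error needs rate at least $\epsilon\log2$, so the ratio of entropy to information is unbounded.

Thus Theorem 2 fails for absolute error, and domination in Theorem 1 cannot be strengthened to exact simulation.

### C. Gauss–Markov sources

Let $dX_t=AX_t\,dt+B\,dW_t$ with $X_0=0$ and $(A,B)$ controllable. By [2, Theorem 2], the least information rate of a linear Gaussian sensor followed by the Kalman–Bucy filter is
$$\begin{aligned}R(D)=\min_{P\succ0}\ \ &\operatorname{Tr}A+\tfrac12\operatorname{Tr}(B^\top P^{-1}B)\\ \text{s.t.}\ \ &AP+PA^\top+BB^\top\succeq0,\quad\operatorname{Tr}P\le D.\end{aligned}\tag{13}$$

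The codes considered in [2] are more restricted than ours. They are deterministic, have a fixed sampling period $h$ chosen by the designer, and are charged the sum of their marginal entropies. Let $R_{\sf ZDSC}(D)$ be the infimum of $\limsup_K(Kh)^{-1}\sum_{k\le K}H(m_k)$ over such codes with distortion at most $D$. A linear construction gives a small constant even in this class.

**Theorem 3.** For every controllable pair $(A,B)$ and every $D>0$,
$$R_{\rm na}(D)=R(D)\le R_{\rm op}(D)\le R_{\sf ZDSC}(D)\le2\log(\pi e/3)\,R(D).$$
The last constant is less than $2.1$.

*Proof.* Kalman–Bucy estimates are causal reproductions, so $R_{\rm na}\le R$. The reverse inequality is proved in Appendix A. The next two inequalities follow from Theorem 2 and subadditivity of entropy. The last is proved in Appendix B. ∎

The nonlinear sensors considered in [2] produce causal reproductions, so the equality in Theorem 3 confirms Conjecture 1 of that paper. Its proof is a discretization argument close to that of [4], which assumes $A$ Hurwitz and $BB^\top\succ0$.

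## V. Conclusion

Under mean-square error, the mutual information of any causal sensor can be converted into message entropy at an absolute exchange rate, with no added delay or distortion. This gives the nonanticipative rate–distortion function an operational meaning, up to a constant factor, for arbitrary continuous-time sources. The best constant remains open: it lies between $2\log2$ and $3\times10^5$ in general, and is below $2.1$ for Gauss–Markov sources. The general construction enumerates the output tree of the sensor, and we make no claim of computational efficiency. Extending it to nonlinear controlled systems, where the messages affect the source, is also open.

## Appendix

### A. Proof that $R_{\rm na}(D)\ge R(D)$

Let $\hat X$ be a causal reproduction with distortion at most $D$ and finite information rate $\bar I$. Fix $h>0$ and put
$$x_k=X_{kh},\qquad\mathcal G_k=\sigma(\hat X_0^{kh}),\qquad P_k=\mathbb E\operatorname{Cov}(x_k\mid\mathcal G_k).$$
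We have $x_{k+1}=e^{Ah}(x_k+n_k)$, where $n_k$ is centered Gaussian with covariance
$$W_h=\int_0^he^{-As}BB^\top e^{-A^\top s}ds\succ0.$$
By causality, $n_k$ is independent of $(x_k,\mathcal G_k)$. Thus $P_{k+1}\preceq e^{Ah}(P_k+W_h)e^{A^\top h}$. Since $P_0=0$, the average $\bar P_K=K^{-1}\sum_{k=1}^KP_k$ satisfies
$$\bar P_K\preceq e^{Ah}(\bar P_K+W_h)e^{A^\top h}.\tag{14}$$

Let $D_k$ be the mean distortion on $[(k-1)h,kh]$. Estimating $x_k$ by $h^{-1}\int_0^he^{As}\hat X_{kh-s}\,ds$ gives
$$\sqrt{\operatorname{Tr}P_k}\le e^{\|A\|h}\sqrt{D_k}+O(\sqrt h),$$
uniformly in $k$. Hence $\limsup_K\operatorname{Tr}\bar P_K\le D+O(\sqrt h)$ and $\operatorname{Tr}P_K=O(K)$.

Finite information makes the differential entropies below finite. In particular, $P_k\succ0$ for $k\ge1$. By the chain rule,
$$\begin{aligned}I(X_0^{Kh};\hat X_0^{Kh})&\ge\sum_{k=1}^K\big[\mathsf h(x_k\mid\mathcal G_{k-1})-\mathsf h(x_k\mid\mathcal G_k)\big]\\&=\mathsf h(x_1)-\mathsf h(x_{K+1}\mid\mathcal G_K)+\sum_{k=1}^K\big[h\operatorname{Tr}A+I(n_k;x_k+n_k\mid\mathcal G_k)\big].\end{aligned}$$
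The Gaussian maximum-entropy bound gives $\mathsf h(x_{K+1}\mid\mathcal G_K)\le O(\log K)$. Linear estimation of $n_k$ from $n_k+x_k-\mathbb E(x_k\mid\mathcal G_k)$ has error covariance $(W_h^{-1}+P_k^{-1})^{-1}$, so
$$I(n_k;x_k+n_k\mid\mathcal G_k)\ge\tfrac12\log\det(I+P_k^{-1}W_h).$$
The right side is convex and decreasing in $P_k$ (see [17]). Any limit point $P^h$ of $\bar P_K$ therefore satisfies, for all $\epsilon>0$,
$$\bar I\ge\operatorname{Tr}A+\tfrac1{2h}\log\det\big(I+(P^h+\epsilon I)^{-1}W_h\big).$$

Let $h\to0$ along a sequence for which $P^h\to P$. Using (14), we obtain $\operatorname{Tr}P\le D$ and
$$AP+PA^\top+BB^\top\succeq0,\qquad\bar I\ge\operatorname{Tr}A+\tfrac12\operatorname{Tr}\big(B^\top(P+\epsilon I)^{-1}B\big).$$

Suppose $Pv=0$. Finiteness of $\bar I$ forces $B^\top v=0$. The quadratic form of $AP+PA^\top+BB^\top$ then vanishes at $v$, so this matrix annihilates $v$, and $PA^\top v=0$. Thus $\ker P$ is an $A^\top$-invariant subspace of $\ker B^\top$, and it is trivial by controllability. Hence $P$ is feasible in (13). Letting $\epsilon\to0$ gives $\bar I\ge R(D)$. ∎

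### B. Proof that $R_{\sf ZDSC}(D)\le2\log(\pi e/3)\,R(D)$

The convex program (13) is feasible for every $D>0$: take $P=\int_0^\epsilon e^{As}BB^\top e^{A^\top s}ds$ with $\epsilon$ small. So $R$ is finite and convex on $(0,\infty)$, and hence continuous.

Fix $0<D'<D$ and let $P$ be optimal for $D'$. Change coordinates by $P^{-1/2}$, keeping the names $A,B$. An error with second moment $\Sigma$ now has distortion $\operatorname{Tr}(P\Sigma)$, and
$$A+A^\top+BB^\top=\sum_{i=1}^n\lambda_iv_iv_i^\top,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i=2R(D'),$$
with orthonormal vectors $v_i$.

*The code.* Take a small period $h$ and independent seeds $U_k=(i_k,\omega_k)$. The index $i_k$ equals $i$ with probability $2\lambda_ih$, and equals zero otherwise. The dither $\omega_k$ is independent of $i_k$ and uniform on $[-\sqrt3,\sqrt3]$.

Between sampling instants the estimate follows $d\hat X=A\hat X\,dt$. Let $e_k$ be the error just before time $kh$. If $i_k=0$, set $m_k=0$. If $i_k=i\ge1$, let $m_k$ be the integer nearest to $(v_i^\top e_k+\omega_k)/\sqrt{12}$, and add $\frac12v_i(\sqrt{12}\,m_k-\omega_k)$ to the estimate.

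We use two standard properties of subtractive dither [18], conditionally on $U^{k-1}$ and $i_k=i$. First,
$$\sqrt{12}\,m_k-\omega_k=v_i^\top e_k+z_k,$$
where $z_k$ is uniform on $[-\sqrt3,\sqrt3]$ and independent of $e_k$. Second, the entropy of $m_k$ given $\omega_k$ is $\mathsf h(v_i^\top e_k+z_k)-\log\sqrt{12}$.

With $v_0=0$, $F_i=I-\frac12v_iv_i^\top$ and $n_k$ as in Appendix A,
$$e_{k+1}=e^{Ah}\big(F_{i_k}e_k-\tfrac12v_{i_k}z_k+n_k\big).\tag{15}$$
Let $\Sigma_k=\mathbb E(e_ke_k^\top\mid U)$, which is a function of $U^{k-1}$. Let $H_k$ be the entropy of $m_k$ at the realized seed, which is a function of $U^k$. Then
$$\begin{aligned}\mathbb E(\Sigma_{k+1}\mid U^{k-1})&=\mathcal T\Sigma_k+N,\\ \mathbb E(H_k\mid U^{k-1})&\le h\sum_i\lambda_i\log\Big(\frac{\pi e}{6}\big(1+v_i^\top\Sigma_kv_i\big)\Big).\end{aligned}\tag{16}$$
Here $\mathcal T\Sigma=\mathbb E[e^{Ah}F_{i_1}\Sigma F_{i_1}e^{A^\top h}]$, and $N$ is the covariance of the noise terms in (15). As $h\to0$, we have $\mathcal T=\mathrm{id}+h\mathcal M+O(h^2)$ and $N=hN_0+O(h^2)$, where
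$$\mathcal M\Sigma=A\Sigma+\Sigma A^\top+2\sum_i\lambda_i(F_i\Sigma F_i-\Sigma),\qquad N_0=BB^\top+\tfrac12\sum_i\lambda_iv_iv_i^\top.$$

*Stability.* Since $F_i^2=I-\frac34v_iv_i^\top$, we have $\mathcal MI+N_0=0$. The maps $\Sigma\mapsto F_i\Sigma F_i$ preserve positivity. Hence, for $\Sigma\succeq0$,
$$e^{t\mathcal M}\Sigma\succeq e^{-2t\sum_i\lambda_i}\,e^{At}\Sigma e^{A^\top t}.$$
Controllability now gives
$$I-e^{\mathcal M}I=\int_0^1e^{t\mathcal M}N_0\,dt\succ0.$$
The positive map $e^{\mathcal M}$ is thus a strict contraction on symmetric matrices in the spectral norm, so $\mathcal M$ is Hurwitz. For small $h$, the map $\mathcal T$ has spectral radius below one, and
$$\Sigma^h:=(\mathrm{id}-\mathcal T)^{-1}N\longrightarrow I\qquad(h\to0).$$

*Removing the seed.* Fix such an $h$. Let $\Phi_j$ be a product of $j$ independent factors $e^{Ah}F_{i_k}$. For some $j$,
$$\mathbb E\|\Phi_j\|^2\le\operatorname{Tr}(\mathcal T^jI)<1.$$
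Since $\Phi_j$ takes finitely many values, $\mathbb E\|\Phi_j\|^p<1$ for some $p\in(2,4)$. By independence and submultiplicativity, $\mathbb E\|\Phi_l\|^p$ decays geometrically in $l$.

In (15), the $z_k$ are bounded and the $n_k$ are independent of the indices. Iteration and Minkowski's inequality give $\sup_k\mathbb E\|e_k\|^p<\infty$. Thus $\Sigma_k$ is bounded in $L^{p/2}$. So is $H_k$, because an integer-valued variable $m$ has entropy $O(1+\mathbb E|m|)$.

Averages of martingale differences that are bounded in $L^{p/2}$, with $p>2$, converge to zero almost surely [19, Theorem 2.18]. Also $\Sigma_K/K\to0$ almost surely, by the Borel–Cantelli lemma. Apply these facts to (16) and use concavity of the logarithm. For almost every seed,
$$\frac1K\sum_{k\le K}\Sigma_k\to\Sigma^h,\qquad\limsup_K\frac1{Kh}\sum_{k\le K}H_k\le\sum_i\lambda_i\log\Big(\frac{\pi e}6\big(1+v_i^\top\Sigma^hv_i\big)\Big).$$
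Fixing one such seed gives a deterministic code.

For $0<s\le h$, the error at time $kh-s$ has second moment at most $e^{-As}\Sigma_ke^{-A^\top s}$. The distortion is therefore at most $(1+O(h))\operatorname{Tr}(P\Sigma^h)$, which is less than $D$ for small $h$. The conditional-mean decoder used in [2] can only reduce it. As $h\to0$, the rate bound tends to $2\log(\pi e/3)R(D')$. Letting $D'\uparrow D$ completes the proof. ∎
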